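# The approximation threshold of $(k,\rho)$-shortcutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $(k,\rho)$-graph, each node reaches $\rho$ nearest neighbors, with ties broken freely, along shortest paths of at most $k$ edges. The problem $k\rho$-MSP asks for the fewest shortcuts that give a graph this property. We determine its approximability on directed and on undirected graphs with positive weights. For fixed $k\ge2$ and $\rho\ge k+3$, every ratio below $\lfloor(\rho-k)^2/4\rfloor$ is NP-hard to achieve, while the ratio $\rho^2/4+O(\rho^{3/2}\log\rho)$ is achievable in polynomial time. Unless P = NP, the best ratio for fixed $k\ge2$ is therefore $(1/4+o(1))\rho^2$ as $\rho$ grows.

For fixed $k\ge3$ and $\rho=\Theta(n^\varepsilon)$, we rule out the ratio $2^{\log^{1-\eta}n}$ for every $\eta>0$, even on unweighted undirected graphs, unless NP has quasi-polynomial algorithms. Finally, for every fixed $k\ge2$, we solve the case $\rho=k+1$ on directed graphs with positive weights in polynomial time. This was the last open case in the classification of exact solvability.

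## 1 Introduction

Parallel shortest-path algorithms benefit from shortest paths with few edges. Blelloch et al. [3] expressed a local form of this property through $(k,\rho)$-graphs, and both they and Dong et al. [7] use it to bound the depth of stepping algorithms. The property can always be enforced by inserting shortcuts. Since every shortcut adds work, one wants to insert as few as possible. This is the problem $k\rho$-MSP.

Leonhardt, Meyer and Penschuck [11] proved that $k\rho$-MSP is NP-hard on unweighted undirected graphs for $k\ge3$ and $\rho=\Theta(n^\varepsilon)$, and raised the question of its approximability. Rocha Avila, Brinkmann, Leonhardt and Schecker [14] showed NP-hardness on weighted graphs for all fixed $k\ge2$ and $\rho\ge k+2$. They also solved the undirected case $\rho=k+1$ in polynomial time and left the directed case open.

The reduction in [14] starts from Hitting Set with sets of size $\rho-k$. Together with [6], it rules out ratios below $\rho-k-1$. However, such Hitting Set instances can be approximated within $\rho-k$, and also within a logarithmic factor, so this route cannot go beyond either bound. For the related problems of finding minimum hopsets and reachability shortcuts, stronger hardness is known on directed graphs [4, 5].

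**Our contribution.** In Section 3, we show that for fixed $k\ge2$ and $\rho\ge k+3$, it is NP-hard to approximate $k\rho$-MSP on weighted graphs within any ratio below $\lfloor(\rho-k)^2/4\rfloor$. In Section 4, we give a deterministic algorithm, polynomial for fixed $\rho$, with ratio $\rho^2/4+O(\rho^{3/2}\log\rho)$. For $k=o(\rho)$, the two bounds agree asymptotically, including the leading constant. Both hold for directed and for undirected graphs.

In Section 5, we return to the setting of [11], with unit weights, undirected edges, $k\ge3$ and $\rho=\Theta(n^\varepsilon)$. There every constant ratio is NP-hard, and almost polynomial ratios are impossible unless NP has quasi-polynomial algorithms. In Section 6, we solve the directed case $\rho=k+1$ in polynomial time for every fixed $k\ge2$.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph on $n$ nodes, directed or undirected, with positive rational edge weights. We write $d(u,v)$ for the distance from $u$ to $v$. The *hop distance* $\hat d(u,v)$ is the least number of edges on a shortest such path. Running times suppress a factor polynomial in the encoding length of the weights.

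**Definition 1.** If $d(u,v)<\infty$ and $\hat d(u,v)>1$, the *shortcut* $(u,v)$ is a new edge from $u$ to $v$ of weight $d(u,v)$. In an undirected graph, $(u,v)$ and $(v,u)$ are the same shortcut. For a set $S$ of shortcuts, $\hat d_S$ denotes the hop distance in $G+S$. We say that $u$ *reaches* $v$ if $\hat d_S(u,v)\le k$.

**Definition 2.** A *$\rho$-nearest set* of $u$ consists of the first $\rho$ nodes other than $u$ in some ordering by distance from $u$. If fewer than $\rho$ other nodes are at finite distance, it consists of those nodes. A node *has a ball* if it reaches all nodes of some $\rho$-nearest set, and is *deficient* otherwise. A shortcut set $S$ is a *solution* if no node is deficient in $G+S$. The problem $k\rho$-MSP asks for a solution of minimum size, denoted $\mathrm{OPT}$.

This is the definition of [14], and it agrees with the reduction and the integer program of [11]. Read literally, Definition 3 of [11] also requires reaching every node tied with the $\rho$-th nearest one. Section 5 applies under both conventions. Appendix A shows that under the stricter one, the threshold is still $\Theta(\rho^2)$ for fixed $k\ge3$.

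Fix a node $s$ and a shortcut set $S$. Let $\delta$ be the least distance from $s$ to a node that $s$ does not reach, with $\min\emptyset=\infty$. The *core* $Z$ is the set of reached nodes at distance at most $\delta$. It contains $s$ and every node closer than $\delta$. If $\delta<\infty$, the unreached nodes at distance $\delta$ are the *targets* of $s$.

**Lemma 3.**

1. The node $s$ is deficient in $G+S$ iff $\delta<\infty$ and $|Z|\le\rho$.
2. Let $s$ be deficient in $G+S$. If $s$ has a ball in $G+S'$, then it reaches one of these targets in $G+S'$. The converse holds if $S\subseteq S'$ and $|Z|=\rho$.

*Proof.* If $\delta=\infty$, then $s$ reaches every node at finite distance. Otherwise, the longest prefix of reached nodes in any ordering by distance is $Z$, and a target follows it. This gives (1).

If $s$ reaches none of these targets in $G+S'$, its value of $\delta$ there is no larger and its core there is contained in $Z$. So it is deficient. Conversely, if $S\subseteq S'$ and a target is reached, the new core contains both $Z$ and that target. ∎

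Now let $s$ be deficient. A node $v$ is *active* if it lies on a shortest path from $s$ to a target. Its *slack* $\lambda(v)=\delta-d(s,v)$ equals its distance to that target. An active node $u$ is *early* if $\hat d_S(s,u)\le k-1$. Early nodes belong to $Z$.

To *join* $u$ to $v$ means to insert the shortcut $(u,v)$, unless $\hat d(u,v)=1$ already. A node is *saturated* if it is joined to all nodes of one of its $\rho$-nearest sets. Saturating a node costs at most $\rho$ shortcuts.

**Lemma 4.** Let $s$ be deficient in $G+S$.

1. If $u$ is early, $\hat d_S(u,v)=1$ and $d(u,v)\le\lambda(u)$, then $v\in Z$.
2. No early node is saturated.
3. If $v\in Z$ is active, then $\lambda(v)$ is among the $\rho$ smallest distinct positive distances from $v$.

*Proof.* (1) We have $d(s,v)\le\delta$. If the inequality is strict, then $v\in Z$. Otherwise there is a shortest path to $v$ through $u$ with at most $k$ edges.

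(2) Suppose that an early node $u$ is joined to a $\rho$-nearest set $N$. Let $t$ be a target with $d(u,t)=\lambda(u)$. By (1), $t\notin N$. Hence $|N|=\rho$, and all nodes of $N$ are within distance $\lambda(u)$ of $u$. By (1) again, $N\cup\{u\}\subseteq Z$, contradicting $|Z|\le\rho$.

(3) The slack is the positive distance from $v$ to a target. All nodes strictly closer to $v$, including $v$, lie in $Z$. So there are at most $\rho$ of them. ∎

## 3 Complexity of approximating $k\rho$-MSP

In a Hitting Set instance, an element is either chosen or not. We obtain a larger gap from instances in which an element needs at most one shortcut in the positive case, but almost always needs many shortcuts in the negative case.

**Theorem 5.** Fix $k\ge2$, $\rho\ge k+3$ and $\eta>0$. It is NP-hard to approximate $k\rho$-MSP within $\lfloor(\rho-k)^2/4\rfloor-\eta$. This holds for directed and for undirected graphs, even with weights in $\{1,2,4,7\}$.

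*Proof.* Put $h=\lceil(\rho-k)/2\rceil+1\ge3$ and $q=\lfloor(\rho-k)/2\rfloor\ge1$. Section 3.1 introduces the problem $(h,q,m)$-Palette Cover. By Lemma 8, it is NP-hard to approximate within any ratio below
$$q(h-1)\,\frac{m-q+1}{m}$$
when $m$ is a large constant. As $m$ grows, this tends to $q(h-1)=\lfloor(\rho-k)^2/4\rfloor$. For $m\ge\rho$, Section 3.2 transforms an instance into a graph, and Lemma 10 shows that the optimum is preserved. ∎

### 3.1 A covering problem with a quadratic gap

**Definition 6.** An instance of *$(h,q,m)$-Palette Cover* consists of a set $A$ of items and a family of constraints $(e,B)$. Here $e\subseteq A$ has size $h$, and $B\subseteq[m]=\{1,\dots,m\}$ is a set of $q-1$ *blocked colors*. A feasible assignment gives each item $a$ a list $L(a)\subseteq[m]$ such that every constraint $(e,B)$ has an item $a\in e$ with $L(a)\not\subseteq B$. Its cost is $\sum_a|L(a)|$.

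We use the hypergraphs of Dinur, Guruswami, Khot and Regev, including the form of their independent sets in the positive case. A vertex set is *independent* if it contains no hyperedge.

**Theorem 7** ([6, Section 4: the construction, the proof of Lemma 4.2, and Lemma 4.3]). Fix $h\ge3$ and a sufficiently small rational $\gamma>0$, and let $p=1-1/(h-1-\gamma)$. From a SAT formula one can compute in polynomial time

- a set $X$ of variables, with weights $\omega(x)$ that sum to one and have a polynomially bounded common denominator,
- label sets $R_x$ of size bounded by a constant, and
- a hypergraph on the vertices $(x,J)$, where $x\in X$ and $J\subseteq R_x$, with hyperedges of size at most $h$.

Give $(x,J)$ the weight $\omega(x)p^{|J|}(1-p)^{|R_x\setminus J|}$. If the formula is satisfiable, there are labels $\sigma(x)\in R_x$ such that $\{(x,J):\sigma(x)\in J\}$ is independent. Otherwise every independent set has weight less than $\gamma$.

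We overlay one copy of this hypergraph for each blocked set, so that a single cheap assignment covers all copies in the positive case.

**Lemma 8.** Fix $h\ge3$ and $1\le q\le m$ such that $\kappa=\frac{m}{(h-1)(m-q+1)}<1$. For every $\eta>0$, it is NP-hard to distinguish instances of $(h,q,m)$-Palette Cover with optimum at most $(\kappa+\eta)|A|$ from those with optimum at least $(q-\eta)|A|$.

*Proof.* Apply Theorem 7 with $\gamma$ so small that
$$\kappa':=\frac{m(1-p)}{m-q+1}<\min\{1,\kappa+\eta\}\qquad\text{and}\qquad q\gamma\binom m{q-1}\le\eta .$$
Draw a pair $(x,f)$ as follows. Choose $x$ according to $\omega$. Then choose $f\colon R_x\to\{0,\dots,m\}$ with independent values, where each color in $[m]$ has probability $\kappa'/m$ and $0$ has probability $1-\kappa'$.

The probabilities of the pairs have a polynomially bounded common denominator. So we can form a polynomial-size set $A$ of copies of pairs such that a uniform item has exactly this distribution. By further copying, we ensure $|A|\ge h/\gamma$.

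For every $B\subseteq[m]$ of size $q-1$, define
$$\varphi_B(x,f)=\bigl(x,\ \{r\in R_x: f(r)\in B\cup\{0\}\}\bigr).$$
Each label is excluded from this set independently with probability $(m-q+1)\kappa'/m=1-p$. Thus $\varphi_B$ maps the uniform distribution on $A$ to the vertex weights of the hypergraph. We impose the constraint $(e,B)$ for every $h$-element set $e\subseteq A$ such that $\varphi_B(e)$ contains a hyperedge.

Suppose that the formula is satisfiable. Give each copy of $(x,f)$ the list $\{f(\sigma(x))\}\setminus\{0\}$. The cost is $\kappa'|A|$. Every hyperedge contains a vertex $(x,J)$ with $\sigma(x)\notin J$. Hence every constraint $(e,B)$ contains an item with $f(\sigma(x))\notin B\cup\{0\}$, and the assignment is feasible.

Suppose that the formula is unsatisfiable, and let $L$ be feasible. Put $A_B=\{a:L(a)\subseteq B\}$. If $|A_B|\ge\gamma|A|$, then $\varphi_B(A_B)$ has weight at least $\gamma$ and contains a hyperedge. Choose one preimage in $A_B$ for each vertex of this hyperedge, and extend these to an $h$-element set $e\subseteq A_B$. Then $(e,B)$ is a violated constraint.

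So $|A_B|<\gamma|A|$ for all $B$. Every item with fewer than $q$ colors belongs to some $A_B$. The cost is therefore at least
$$q\Bigl(1-\gamma\tbinom m{q-1}\Bigr)|A|\ge(q-\eta)|A|.\qquad∎$$

### 3.2 Transforming Palette Cover to $k\rho$-MSP

Let $\rho=k+h+q-1$ and $m\ge\rho$. We build an undirected graph $G_T$ in two steps. The private paths and the common center follow the gadget of [14]. We add the palette and the edges that block colors.

- Create a node for each item, a *center* $c$, and *color nodes* $t_1,\dots,t_m$. Connect $c$ to every item with weight $2$ and to every color node with weight $1$.
- For each constraint $(e,B)$, create a private path $p_1,\dots,p_{k-1}$ with unit weights, and call $p_1$ its *source*. Connect $p_{k-1}$ to each $a\in e$ with weight $4$, and to each $t_i$ with $i\in B$ with weight $7$.

For the directed problem, replace each edge by two opposite arcs. The proofs below are unchanged.

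**Lemma 9.** Exactly the sources are deficient in $G_T$. The source of $(e,B)$ has a core of size $\rho$, and its targets are the nodes $t_i$ with $i\notin B$.

*Proof.* From $p_{k-1}$, the items of $e$ are at distance $4$, the center is at distance $6$, and all color nodes are at distance $7$. Every other node outside the private path is at distance at least $8$.

The source reaches its own path, the items of $e$, the center and the blocked color nodes. These are $(k-1)+h+1+(q-1)=\rho$ nodes. It needs $k+1$ hops for each remaining color node.

Any other node reaches everything up to and including the distance of its farthest color node. For $p_j$ with $j\ge2$, this follows from the distances above. For an item, the center or a color node, that distance is $3$, $1$ or $2$, respectively, and two hops suffice. So its core has at least $m+1>\rho$ nodes, and Lemma 3 applies. ∎

### 3.3 Solving Palette Cover

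**Lemma 10.** The optimum of $k\rho$-MSP on $G_T$ equals the optimum of the Palette Cover instance.

*Proof.* By Lemmas 3 and 9, a shortcut set is a solution iff every source reaches an unblocked color node. Hence a feasible assignment $L$ yields the solution $\{(a,t_i):i\in L(a)\}$ of the same cost.

Conversely, let $S$ be a solution, and put $L(a)=\{i:(a,t_i)\in S\}$. Consider a constraint $(e,B)$ that $L$ violates. Its source reaches some $t_i$ with $i\notin B$, along a shortest path that uses a shortcut. This path can visit only the private path, an item of $e$, the center and $t_i$.

Since the constraint is violated, the shortcut is not of the form $(a,t_i)$. It therefore has an end on this private path and no end on any other private path. So distinct violated constraints yield distinct shortcuts, none of which has been counted in $L$. Each violated constraint can be repaired by adding one color to one list. The resulting cost is at most $|S|$. ∎

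## 4 A matching approximation algorithm

**Theorem 11.** For $2\le k<\rho$, there is a deterministic $n^{O(\rho)}$-time algorithm for $k\rho$-MSP, on directed and on undirected graphs with positive weights, with ratio $\rho^2/4+O(\rho^{3/2}\log\rho)$. The hidden constant is absolute.

*Proof.* Section 4.1 gives a linear relaxation of size $n^{O(\rho)}$, and Section 4.2 rounds it. The result is a solution by Lemma 13, and Lemma 14 bounds its size. ∎

Randomized rounding of covering constraints is familiar from spanners and hopsets [2, 5], where a union bound costs a factor $\log n$. We avoid this factor by counting small witness trees, in the spirit of [12]. The constant $1/4$ comes from a separate, deterministic treatment of nodes with large fractional degree.

### 4.1 The linear program

Let $s$ be deficient in $G+S$, and put $\ell(v)=\min\{\hat d_S(s,v),k+1\}$. Let $F(s,S)$ be the set of shortcuts $(u,v)$ between active nodes that satisfy
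$$\lambda(u)=d(u,v)+\lambda(v)\qquad\text{and}\qquad \ell(v)\ge\ell(u)+2.\tag{i}$$
The first condition says that $(u,v)$ lies on a shortest path from $s$. It determines the *tail* $u$ and the *head* $v$ in undirected graphs as well. By the second condition, the tail is early.

**Lemma 12.** The set $F(s,S)$ is disjoint from $S$ and meets every solution. Moreover, $F(s,S)=F(s,S_0)$ for some $S_0\subseteq S$ with $|S_0|<\rho$.

*Proof.* Along an edge of $G+S$ on a shortest path from $s$, the value $\ell$ increases by at most one. This proves disjointness.

For a solution $S^*$, Lemma 3 gives a shortest path in $G+S^*$ from $s$ to a target with at most $k$ edges. Its nodes are active, and $\ell$ rises from $0$ to $k+1$ along it. So one of its edges satisfies (i). This edge is not an edge of $G$, and hence belongs to $S^*$.

Finally, for each $v\in Z\setminus\{s\}$, select the last edge of a shortest $s$–$v$ path with fewest hops in $G+S$. This edge starts in $Z$. Let $S_0$ consist of the selected shortcuts. Passing from $S$ to $S_0$ preserves the hop distances from $s$ to $Z$ and decreases no others. So it preserves the core, the targets, and the values of $\lambda$ and $\ell$ on active nodes. ∎

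We use one variable $x_e\ge0$ per shortcut and write $x(F)=\sum_{e\in F}x_e$. The program is
$$\min\sum_e x_e\quad\text{subject to}\quad x(F(s,S_0))\ge1\ \text{ whenever }|S_0|<\rho\text{ and }s\text{ is deficient in }G+S_0 .$$
Let $x$ be an optimal solution and $X$ its value. By Lemma 12, $X\le\mathrm{OPT}$, and $x(F(s,S))\ge1$ holds for every $S$ and every node $s$ deficient in $G+S$.

### 4.2 Rounding

Set
$$\theta=\frac1{\lceil\sqrt\rho\,\rceil},\qquad \alpha=\frac{(\rho+1)^2}{4(1-\theta)},\qquad \beta=\frac{10\rho\lceil\log_2\rho\rceil}{\theta}.$$
The *load* of a node is the total $x$-value of its incident shortcuts, in either direction. A node is *heavy* if its load is at least $1$, and *light* otherwise. A shortcut is *light* if both of its ends are light. For a light node $u$, let $y_u$ be the total $x$-value of the shortcuts from $u$ to heavy nodes. The loads sum to $2X$. Also $\sum_{u\text{ light}}y_u\le X$, even in undirected graphs.

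The algorithm has four steps.

1. Saturate every heavy node.
2. Join each light node $u$ to its $\lfloor\alpha y_u\rfloor$ nearest heavy nodes. If fewer are at finite distance, join it to all of them.
3. Insert a random set $R$ that contains each light shortcut $e$ independently with probability $p_e=\min\{1,\beta x_e\}$.
4. Saturate the root of every witness that occurs, as defined next.

A *marked tree* is a rooted tree $\tau$ on a set $C$ of at most $\rho$ light nodes. Its edges are light shortcuts, with directions ignored. Each $v\in C$ is either unmarked or carries a mark $(\lambda(v),\ell(v))$. Here $\lambda(v)$ is one of the $\rho$ smallest distinct positive distances from $v$, and $\ell(v)\in\{0,\dots,k\}$. Thus each node has at most $\rho(k+1)+1\le2\rho^2$ options.

A marked tree determines a set $Q$ of light shortcuts. A light shortcut $(u,v)$ belongs to $Q$ if $u\in C$ is marked with $\ell(u)\le k-1$, and either

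- $v\notin C$ and $d(u,v)\le\lambda(u)$, or
- $v\in C$ is marked and the marks satisfy (i).

The marked tree is a *witness* if $x(Q)\ge\theta|C|/\rho$ and its root has load at least $\theta/\rho$. It *occurs* if all edges of $\tau$ belong to $R$ and $Q\cap R=\emptyset$. The witnesses do not depend on $R$ and can be listed in time $n^{O(\rho)}$.

### 4.3 Correctness and solution size

**Lemma 13.** For every choice of $R$, the output $S$ is a solution.

*Proof.* Suppose that $s$ is deficient in $G+S$, with core $Z$, and let $F=F(s,S)$. By Lemma 4(2) and Step 1, all tails of $F$ are light. Since $x(F)\ge1$, one of the following cases applies.

*Case 1: the shortcuts of $F$ with a heavy head have total value at least $1-\theta$.* Let $j$ be the number of their distinct tails. One of these tails, say $u$, has $y_u\ge(1-\theta)/j$. Take $(u,v)\in F$ with $v$ heavy.

Since $(u,v)\notin S$, Step 2 joined $u$ to $\lfloor\alpha y_u\rfloor$ heavy nodes at distance at most $d(u,v)\le\lambda(u)$. By Lemma 4(1), these nodes lie in $Z$. They are distinct from the $j$ tails, which are light and also lie in $Z$. Therefore
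$$|Z|\ \ge\ j+\lfloor\alpha y_u\rfloor\ >\ j+\frac{(\rho+1)^2}{4j}-1\ \ge\ \rho ,$$
where the last step is the inequality of arithmetic and geometric means. This contradicts Lemma 3.

*Case 2: the light shortcuts of $F$ have total value at least $\theta$.* Consider the graph on $Z$ formed by the shortcuts of $R$ with both ends in $Z$, ignoring directions. For a component $C$, let $F_C$ be the set of light shortcuts of $F$ with tail in $C$. Since $|Z|\le\rho$, some component satisfies $x(F_C)\ge\theta|C|/\rho$. All its nodes are light, and some tail $u_0$ of $F_C$ has load at least $\theta/\rho$.

Take a spanning tree of $C$ rooted at $u_0$. Mark the active nodes of $C$ with their actual values of $\lambda$ and $\ell$, as Lemma 4(3) permits. The resulting set $Q$ contains $F_C$, so this marked tree is a witness.

We check that it occurs. Its edges lie in $R$. Shortcuts of $Q$ with both ends in $C$ belong to $F$, and hence not to $R$. If a shortcut $(u,v)\in Q$ with $v\notin C$ belonged to $R$, Lemma 4(1) would give $v\in Z$, and $v$ would lie in the component $C$. So $Q\cap R=\emptyset$.

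Thus Step 4 saturated the early node $u_0$, contradicting Lemma 4(2). ∎

**Lemma 14.** In time $n^{O(\rho)}$, one can deterministically choose $R$ such that
$$|S|\le(\alpha+\beta+3\rho)X\le\bigl(\rho^2/4+O(\rho^{3/2}\log\rho)\bigr)\,\mathrm{OPT}.$$

*Proof.* There are at most $2X$ heavy nodes, so Steps 1 and 2 insert at most $(2\rho+\alpha)X$ shortcuts. Also $\mathbb E|R|\le\beta X$. Let $W$ be the number of witnesses that occur. Step 4 inserts at most $\rho W$ shortcuts.

A witness whose tree has an edge in $Q$ cannot occur. By independence and $1-p_e\le\exp(-\beta x_e)$, any other witness with $j$ nodes occurs with probability at most
$$\exp(-\beta\theta j/\rho)\prod_{e\in\tau}p_e\ \le\ \rho^{-10j}\prod_{e\in\tau}p_e .$$

Fix a root. A tree with $j$ nodes is specified by one of at most $4^{j-1}$ ordered rooted shapes, together with a shortcut incident to the parent of each non-root node. At each light node, the probabilities $p_e$ of the incident shortcuts sum to at most $\beta$. Summing from the leaves upward shows that the products $\prod_{e\in\tau}p_e$ of these trees total at most $(4\beta)^{j-1}$.

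The expected number of occurring witnesses with this root is therefore at most
$$\sum_{j\ge1}(4\beta)^{j-1}(2\rho^2)^j\rho^{-10j}=\frac1{4\beta}\sum_{j\ge1}\bigl(8\beta\rho^{-8}\bigr)^j\le\frac1{4\beta}.$$
Here we used $\beta\le10\rho^3$ and $\rho\ge3$, which give $8\beta\rho^{-8}\le 80/243<1/2$.

At most $2\rho X/\theta$ nodes have enough load to be a root. Hence $\mathbb EW\le\rho X/(2\theta\beta)\le X$, and
$$\mathbb E\bigl[|R|+\rho W\bigr]\le(\beta+\rho)X.$$
After fixing any subset of the choices in Step 3, this expectation can be computed exactly by summing over the witnesses. The method of conditional expectations thus finds a set $R$ with $|R|+\rho W\le(\beta+\rho)X$. Finally, $\alpha=\rho^2/4+O(\rho^{3/2})$ and $\beta=O(\rho^{3/2}\log\rho)$. ∎

## 5 Unit weights and polynomial $\rho$

The instances of Section 3 use weights and ties. When $\rho$ grows with $n$, strong inapproximability needs neither weights nor a choice among tied nodes.

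**Theorem 15.** Fix $k\ge3$ and $0<\varepsilon\le1$. On unweighted undirected graphs with $\rho=\Theta(n^\varepsilon)$, it is NP-hard to approximate $k\rho$-MSP within any constant. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, there is no polynomial-time algorithm with ratio $2^{\log^{1-\eta}n}$ for any fixed $\eta>0$.

We reduce from Label Cover, as is done for spanners [10] and directed hopsets [5]. Here we must also serve all the additional node pairs that an undirected graph connects.

A Label Cover instance is a biregular bipartite graph $(X,Y,\mathcal E)$ with an alphabet $\Sigma$ and maps $\pi_{xy}\colon\Sigma\to\Sigma$ for $xy\in\mathcal E$. Its *value* is the largest fraction of edges with $\pi_{xy}(\sigma(x))=\sigma(y)$ under a labeling $\sigma$. We use the following consequence of the PCP theorem and parallel repetition [1, 9, 13]. There is a constant $c>0$ such that, for every $r$, a SAT formula of size $N$ can be mapped in time $N^{O(r)}$ to an instance whose value is $1$ if the formula is satisfiable and at most $2^{-cr}$ otherwise.

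*Proof of Theorem 15.* For large $r$, let $g=\lfloor2^{cr/2}/6\rfloor$, so that $2^{-cr}<1/(32g^2)$. Section 5.1 builds a connected graph with $n_0\le N^{O(r)}$ nodes, for which we set $\rho=n_0-1$. Lemmas 16 and 17 establish a gap of $g/4$.

Add a disjoint star with $\lceil n_0^{1/\varepsilon}\rceil$ nodes. It needs no shortcuts and ensures $\rho=\Theta(n^\varepsilon)$. Constant $r$ gives the first claim. For $r=\lceil\log^C N\rceil$, we have $\log n=O(\log^{C+1}N)$ and $\log g=\Omega(\log^C N)$. A sufficiently large constant $C$ gives the second claim. ∎

### 5.1 Transforming Label Cover to $k\rho$-MSP

First take two disjoint copies of the instance, so that each variable has a non-neighbor on the opposite side. Then replace each left variable by $4g|Y|$ clones and each right variable by $4g|X|$ clones. All pairs of clones inherit the constraint of their originals. The value is unchanged, since choosing a random clone of each variable preserves the expected fraction of satisfied edges. We may thus assume that $|X|=|Y|=M$ and that all variables have the same degree $D\ge4g$.

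The graph has layers $V_0,\dots,V_{k+2}$, and each layer is a clique. With $\Sigma^+=\Sigma\cup\{\bot\}$, the last six layers are as follows.

| $V_{k-3}$ | $V_{k-2}$ | $V_{k-1}$ | $V_k$ | $V_{k+1}$ | $V_{k+2}$ |
|---|---|---|---|---|---|
| $X$ | $\{x':x\in X\}$ | $X\times\Sigma^+$ | $Y\times\Sigma^+$ | $\{y':y\in Y\}$ | $Y$ |

We add three kinds of edges between consecutive layers.

- For each variable $z\in X\cup Y$, connect $z'$ to $z$ and to all nodes $(z,a)$ with $a\in\Sigma^+$. These nodes form the *group* of $z$.
- For $xy\in\mathcal E$ and $a\in\Sigma$, connect $(x,a)$ to $(y,\pi_{xy}(a))$. For $xy\notin\mathcal E$, connect $(x,\bot)$ to $(y,\bot)$.
- If $k>3$, attach $2gM+1$ private paths to each $x\in X$. Each has one node in each of $V_{k-4},\dots,V_0$.

Since $\rho=n_0-1$, a shortcut set is a solution iff every node reaches every other node.

### 5.2 Solving Label Cover

**Lemma 16.** If the value is $1$, then $\mathrm{OPT}\le4M$.

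*Proof.* Let $\sigma$ satisfy all edges. Join each variable $z$ to $(z,\sigma(z))$ and to $(z,\bot)$.

Consider $u\in V_i$ and $v\in V_j$ with $i\le j$. Every node outside the last layer has a neighbor in the next layer, and layers are cliques. Hence $j-i\le d(u,v)\le j-i+1$. Pairs with $d(u,v)\le k$ need no shortcuts. For the others, $j-i\ge k$, and three cases remain.

- *$i\le k-2$ and $j\ge k+1$.* Here $u$ belongs to the group or to a private path of some $x$, and $v\in\{y,y'\}$ for some $y$. There is a path of length $j-i$. It passes through the labels given by $\sigma$ if $xy\in\mathcal E$, and through the labels $\bot$ otherwise. With the shortcuts, it has $k-i$ hops if $i\le k-3$, and three hops if $i=k-2$.
- *$i=0$, $j=k$ and $d(u,v)=k+1$.* Move forward to $V_k$ in $k-1$ hops using one shortcut, and then take a clique edge.
- *$k=3$, $i=2$, $j=5$ and $d(u,v)=4$.* From $v$, take the shortcut to $(v,\bot)$, an edge to $V_2$, and a clique edge. ∎

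**Lemma 17.** If $\mathrm{OPT}\le gM$, then the value is at least $1/(32g^2)$.

*Proof.* Let $S$ be a solution with $|S|\le gM$, and let $xy\in\mathcal E$. We claim that $\hat d_S(x,y)\le3$. For $k=3$ this is immediate. Otherwise, some private path of $x$ has no node incident to $S$. Its end in $V_0$ is at distance $k+2$ from $y$, so a shortest path between them only moves forward through the layers. It spends $k-3$ hops getting to $x$, which proves the claim.

As $d(x,y)=5$, every shortest $x$–$y$ path stays within the groups of $x$ and $y$. Discard $xy$ if $S$ has a shortcut between these two groups. This discards at most $gM\le|\mathcal E|/4$ edges.

For a remaining edge $xy$, the path with at most three hops crosses between the groups along an original edge from some $(x,a)$ to $(y,\pi_{xy}(a))$. Its other two hops must be shortcuts from $x$ to $(x,a)$ and from $(y,\pi_{xy}(a))$ to $y$.

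Let $L(z)$ be the set of labels $a\in\Sigma$ for which $S$ joins $z$ to $(z,a)$. Then $\sum_z|L(z)|\le gM$, so at most $M/4$ variables have more than $4g$ labels. Discard their at most $|\mathcal E|/4$ incident edges as well. Choose a uniformly random label from each nonempty list. Each of the at least $|\mathcal E|/2$ remaining edges is satisfied with probability at least $1/(16g^2)$. ∎

## 6 Optimal algorithm for $\rho=k+1$

In the undirected case, the relevant shortest paths form a forest [14]. In directed graphs they can form cycles. We show that they still fit into a tree decomposition whose width depends only on $k$.

**Theorem 18.** For $k\ge2$ and $\rho=k+1$, $k\rho$-MSP on directed graphs with positive weights can be solved in time $n^{O(k^3)}$.

*Proof.* Introduce one variable per node $u$, whose value is the set of shortcuts leaving $u$ and whose cost is the size of this set. By Lemma 20, it suffices to allow sets of size at most $\rho$. So each variable has $n^{O(k)}$ values. Every deficient node of $G$ imposes one constraint. By Lemma 19, this constraint involves only the variables on its *spine*, defined below.

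Lemma 22 provides a tree decomposition with bags of size $O(k^2)$ such that each spine lies in a bag. Run the usual dynamic program over the assignments to each bag. It checks each constraint in a bag containing its spine and charges each variable in its topmost bag. Each table has $n^{O(k^3)}$ entries. ∎

Together with [14], this completes the classification. For fixed $k\ge2$ and $\rho$, on directed and on undirected graphs with positive weights, $k\rho$-MSP is polynomial if $\rho\le k+1$ and NP-hard otherwise.

### 6.1 Spines

Let $s$ be deficient in $G$. A shortest path to a target has at least $k+1$ arcs, and all its nodes except the last lie in the core. Since the core has at most $k+1$ nodes, it consists exactly of these nodes $s=v_0,v_1,\dots,v_k$. We call this path the *spine* of $s$. Distances from $s$ increase strictly along it and stay below $\delta$.

**Lemma 19.** Whether $s$ has a ball in $G+S$ depends only on the shortcuts that start on its spine. For $i<k$, the arc $(v_i,v_{i+1})$ is the unique lightest arc leaving $\{v_0,\dots,v_i\}$.

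*Proof.* The core has size $\rho$. By Lemma 3, $s$ has a ball in $G+S$ iff it reaches one of its original targets. On a shortest path to such a target, all earlier nodes are on the spine. This proves the first claim.

Let $(v_j,z)$ leave $\{v_0,\dots,v_i\}$ with a weight $w$ no larger than that of $(v_i,v_{i+1})$. Then
$$d(s,z)\le d(s,v_j)+w\le d(s,v_{i+1})<\delta.$$
So $z$ is on the spine, which forces $z=v_{i+1}$. Equality then holds in the first two steps, and this gives $j=i$. ∎

**Lemma 20.** In an optimal solution, at most $\rho$ shortcuts leave any node.

*Proof.* Suppose that more leave $u$. Remove them and saturate $u$ instead. The new set is smaller, so some node $s$ is now deficient. This node is also deficient in $G$. By Lemma 3, it now reaches none of its original targets, so its targets are the same as in $G$.

Before the replacement, $s$ reached one of them through a shortcut leaving $u$. The part of that path up to $u$ has at most $k-1$ hops and is unaffected by the replacement. Thus $u$ is early and saturated, contradicting Lemma 4(2). ∎

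### 6.2 Decomposing the spines

We contract cycles of lightest arcs, as in Edmonds' branching algorithm [8]. Unlike that algorithm, we keep the weights unchanged and limit the size of the contracted sets.

Start with the partition of $V$ into singleton *blocks*. The *exit* of a block is the lightest arc leaving it, if there is one, with ties broken by a fixed order on the arcs. Its *successor* is the block containing the head of the exit. A *merge* replaces the blocks on a cycle of the successor map by their union. It is allowed if this union has at most $k$ nodes. Perform allowed merges until none remains.

The final partition does not depend on the order of the merges. Indeed, distinct cycles of the successor map are disjoint, and the exit of a block depends only on its node set. So any two different allowed merges can be performed in either order with the same result. Uniqueness follows by induction on the number of blocks.

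**Lemma 21.** Every arc of a spine either lies inside a final block or is the exit of a final block.

*Proof.* Fix a spine $v_0,\dots,v_k$. We show by induction on $i<k$ that some sequence of merges inside $\{v_0,\dots,v_i\}$ partitions this set into blocks $C_1,\dots,C_r$ with two properties: $C_{j+1}$ is the successor of $C_j$ for $j<r$, and $(v_i,v_{i+1})$ is the exit of $C_r$.

Append the singleton $\{v_i\}$ to the list of blocks for $i-1$, starting from the empty list when $i=0$. The last block contains $v_i$, so the arc $(v_i,v_{i+1})$ leaves it. If its exit ends in $\{v_0,\dots,v_i\}$, then a suffix of the list forms a cycle with at most $i+1\le k$ nodes. Merge this suffix and repeat.

Eventually the exit of the last block leaves $\{v_0,\dots,v_i\}$. It is no heavier than $(v_i,v_{i+1})$, so by Lemma 19 it equals that arc. This completes the induction.

Now extend the merge sequence for $i$ to a maximal one. If $C_r$ survives, the arc is the exit of a final block. Otherwise $C_r$ is merged together with its successor, and the arc becomes internal. ∎

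**Lemma 22.** In polynomial time, one can compute a tree decomposition on $V$ with bags of size at most $2k(k+1)$ such that each spine is contained in a bag.

*Proof.* For a final block $C$, let $K(C)$ be the union of $C$ and its next $k$ successors, as far as they exist. Then $|K(C)|\le k(k+1)$. By Lemma 21, every spine starting in $C$ lies in $K(C)$.

Consider a weakly connected component of the successor map. It has either one block without a successor or one cycle. Choose that block, or a block on the cycle, as its root $C_0$. Deleting the link out of $C_0$, if present, leaves a tree. Give each of its blocks $C$ the bag $K(C)\cup K(C_0)$.

Nodes of $K(C_0)$ lie in all bags of this tree. If $v\in K(C)\setminus K(C_0)$, the successor walk from $C$ to the block of $v$ avoids $C_0$. It is therefore a path in the tree, and all its bags contain $v$. So the bags containing any given node are connected. Different components use disjoint node sets, and their trees can be linked arbitrarily. ∎

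## 7 Conclusion

Unless P = NP, the best polynomial-time ratio for $k\rho$-MSP with positive weights, fixed $k\ge2$ and large constant $\rho$ is $(1/4+o(1))\rho^2$. Under the same assumption, exact solutions can be found in polynomial time for fixed $k\ge2$ and $\rho$ precisely when $\rho\le k+1$. We leave three questions open.

1. What is the threshold when $k$ is comparable to $\rho$? Theorems 5 and 11 do not match in this range.
2. What is the threshold for constant $\rho$ on unweighted undirected graphs, or when all $\rho$-nearest sets are unique?
3. Is the directed case $\rho=k+1$ polynomial when $k$ is part of the input?

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45(3), 1998.
2. P. Berman, A. Bhattacharyya, K. Makarychev, S. Raskhodnikova, G. Yaroslavtsev. Approximation algorithms for spanner problems and directed Steiner forest. *Inf. Comput.* 222, 2013.
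3. G. E. Blelloch, Y. Gu, Y. Sun, K. Tangwongsan. Parallel shortest paths using radius stepping. *SPAA* 2016.
4. P. Chalermsook, Y. Jiang, S. Mukhopadhyay, D. Nanongkai. Shortcuts and transitive-closure spanners approximation. arXiv:2502.08032, 2025.
5. M. Dinitz, A. Koranteng, Y. Nazari. Approximation algorithms for optimal hopsets. arXiv:2502.06522, 2025.
6. I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5), 2005. Numbering as in arXiv:cs/0304026.
7. X. Dong, Y. Gu, Y. Sun, Y. Zhang. Efficient stepping algorithms and implementations for parallel shortest paths. *SPAA* 2021.
8. J. Edmonds. Optimum branchings. *J. Res. Nat. Bur. Standards* 71B, 1967.
9. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45(4), 1998.
10. G. Kortsarz. On the hardness of approximating spanners. *Algorithmica* 30(3), 2001.
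11. A. Leonhardt, U. Meyer, M. Penschuck. Insights into $(k,\rho)$-shortcutting algorithms. *ESA* 2024. Numbering as in arXiv:2402.07771.
12. R. A. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57(2), 2010.
13. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27(3), 1998.
14. T. Rocha Avila, J. C. Brinkmann, A. Leonhardt, C. Schecker. On the complexity of the Minimum-$(k,\rho)$-Shortcut problem. arXiv:2605.13474, 2026.

## A Appendix: Reaching all tied nodes

In the *strict* variant of $k\rho$-MSP, each node must reach all nodes of all its $\rho$-nearest sets.

**Proposition 23.** Fix $k\ge3$ and $\rho\ge k+8$. On directed and on undirected graphs with positive weights, the strict variant is NP-hard to approximate within $\frac12\lfloor(\rho-k)/4\rfloor^2$. It can be approximated within $\rho(\rho+1)$ in polynomial time.

*Proof.* For the algorithm, repeatedly take a node $s$ that does not reach a required node $t$. At most $\rho$ nodes, including $s$, are closer to $s$ than $t$ is. Insert all shortcuts among these nodes and $t$. This adds at most $\rho(\rho+1)$ shortcuts. At least one newly added shortcut belongs to a fixed optimal solution, since otherwise $s$ would already reach $t$. So there are at most $\mathrm{OPT}$ rounds.

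For hardness, put $q=\lfloor(\rho-k)/4\rfloor\ge2$, $h=q+1$ and $m=2q$. Lemma 8 applies with $\kappa=2/(q+1)$ and rules out every ratio below $q(q+1)/2$, in particular $q^2/2$. Build the following graph, using opposite arcs in the directed case.

- Create nodes $a$ and $c_a$ for each item, a node $b_i$ for each color, and a set $T_B$ of $\rho$ nodes for each $B\subseteq[m]$ of size $q-1$. Let $T=\bigcup_BT_B$.
- Connect $a$ to $c_a$ with weight $4$, and $c_a$ to every $b_i$ with weight $2$. For $i\notin B$, connect $b_i$ to all of $T_B$ with weight $1$.
- For each constraint $(e,B)$, create a private unit-weight path $p_1,\dots,p_{k-2}$ with source $p_1$. Connect $p_{k-2}$ to the items of $e$ with weight $8$, and to all of $T\setminus T_B$ with weight $15$.

The nodes $a$, $c_a$, $b_i$ and $t\in T$ reach everything within distance $7$, $3$, $1$ and $2$, respectively. In each case, this includes at least $\rho$ other nodes. Likewise, each $p_j$ with $j\ge2$ reaches everything up to and including the distance of $T$.

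From a source, all nodes of $T$ are at the same distance, and no other node is at that distance. Exactly $(k-2)+2h+m\le\rho$ nodes are closer, and all of them are reached. Hence the source of $(e,B)$ is required to reach $T$, and it misses exactly $T_B$, which is $k+1$ hops away.

A feasible assignment $L$ therefore gives the solution $\{(a,b_i):i\in L(a)\}$. Conversely, take a solution $S$. For each $(a,b_i)\in S$, put $i$ into $L(a)$. For each shortcut $(a,t)$ or $(c_a,t)$ in $S$ with $t\in T_B$, put one color outside $B$ into $L(a)$. If a constraint is still violated, its source reaches $T_B$ through a shortcut with an end on its own private path and no end on any other. We repair it with one additional color, as in Lemma 10. The total cost is at most $|S|$, so the two optima are equal. ∎
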